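\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}

\newcommand{\C}{{\mathbb C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\meas}{\operatorname{meas}}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Matrix Polynomials with Specified Unstable Eigenvalues\\ and a Logarithmic Kreiss Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Kreiss matrix theorem estimates $M=\sup_k\|A^k\|_2$, for an $n\times n$ matrix $A$, from the distances to matrices with one specified eigenvalue outside the unit disk. It loses a factor of order $n$. We show that specifying several eigenvalues at once makes the dependence on $n$ logarithmic. Let $L$ be the least constant such that the eigenvalues $\mu_j$ of $A+\Delta$ satisfy $\sum_j\log^+|\mu_j|\le L\|\Delta\|_2$ for every complex $\Delta$ of rank one. Then $M\le e(1+\log n)L$ and $L\le M+M^2\log(2n)$. The first logarithm has the optimal order, and the second is optimal up to a factor $\log\log n$. Both bounds are proved for matrix polynomials with nonsingular leading coefficient and perturbed constant coefficient. In that setting $n$ becomes the number of eigenvalues, and the second bound also involves the norm of the derivative of the polynomial. The first bound and the classical Kreiss--Spijker bound are two cases of one inequality with a sharp constant.
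\end{abstract}

\section{Introduction}

We ask how well the distances from a matrix polynomial to polynomials with specified eigenvalues determine the growth of solutions of its difference equation. Let
\begin{equation}\label{eq:P}
 P(\lambda):=\sum_{j=0}^m\lambda^jA_j,\qquad A_j\in\C^{n\times n},
\end{equation}
where $m\ge1$ and $A_m$ is always taken to be nonsingular. Then $P$ has $N:=mn$ eigenvalues, counted with algebraic multiplicity. Its impulse response $\Phi_k$ and its peak growth $M(P)$ are defined by
\[
 P(\lambda)^{-1}=\sum_{k\ge0}\Phi_k\lambda^{-k-1}\quad(|\lambda|\text{ large}),
 \qquad M(P):=\sup_{k\ge0}\|\Phi_k\|_2 .
\]
For $P(\lambda)=\lambda I-A$ we have $\Phi_k=A^k$, and we write $A$ in place of $P$ in all constants. For $\mu\in\C^r$ consider the distance
\begin{equation}\label{eq:tau}
 \tau^{(1)}(\mu):=\inf\Big\{\|\Delta\|_2\;\Big|\;\operatorname{rank}\Delta\le1,\ \
 \prod_{j=1}^r(\lambda-\mu_j)\text{ divides }\det(P(\lambda)+\Delta)\Big\}.
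\end{equation}
Perturbations are complex throughout, and $\inf\emptyset=\infty$.

Distances of this kind, without the rank constraint, were studied by Karow and Mengi \cite{KM}, after work of Malyshev \cite{Mal} on matrices and of Kressner, Mengi, Naki\'c and Truhar \cite{KMNT} on pencils; see also the survey \cite{NP}. In \cite{KM} they are expressed as singular value optimization problems, under multiplicity and linear independence assumptions. It is also remarked there that the specified eigenvalues may all lie strictly inside the pseudospectrum whose level is the distance. So the case $r>1$ may carry information that is missing from the pseudospectra. We show that it does, and that this information concerns transient growth.

For $r=1$ the distance (\ref{eq:tau}) is the smallest singular value of $P(\mu)$. The Kreiss constant is therefore
\[
 K(P):=\sup_{|\mu|>1}(|\mu|-1)\|P(\mu)^{-1}\|_2=\sup_{|\mu|>1}\frac{|\mu|-1}{\tau^{(1)}(\mu)} .
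\]
The Kreiss matrix theorem \cite{Kreiss}, as refined by Tadmor \cite{Tadmor}, LeVeque and Trefethen \cite{LT} and Spijker \cite{Spijker}, states that
\begin{equation}\label{eq:classical}
 \|A^k\|_2\le e\min\{n,k+1\}\,K(A),\qquad K(A)\le M(A);
\end{equation}
see \cite[Section 18]{TE}. The factor $en$ is asymptotically sharp \cite{LT}. Moreover, for every $\delta>0$ there are matrices with $K(A)$ bounded and $M(A)$ of order at least $n^{1-\delta}$ \cite{STW,Nik}. A recent account, with lower bounds for $K(A)$ near one, is \cite{CTY}. Thus the Kreiss constant cannot tell a uniformly stable family from one that grows almost linearly with the dimension. In Hilbert space, stability can be characterized without reference to the dimension by integrals of the squared resolvent \cite{Gom,SF}, but those criteria are not stated in terms of perturbed eigenvalues.

We replace the single eigenvalue in $K(P)$ by any number of them and set
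\begin{equation}\label{eq:L}
 L(P):=\sup_{r\ge1}\ \sup_{|\mu_1|,\dots,|\mu_r|>1}
 \frac{\log|\mu_1|+\dots+\log|\mu_r|}{\tau^{(1)}(\mu)}\ \in(0,\infty].
\end{equation}
For matrices, our main result (Theorem \ref{thm:main}) is the following counterpart of (\ref{eq:classical}):
\begin{equation}\label{eq:new}
 \begin{split}
 \|A^k\|_2&\le e\big(1+\log\min\{n,k+1\}\big)\,L(A),\\
 L(A)&\le M(A)+M(A)^2\log(2n).
 \end{split}
\end{equation}
Hence $M(A)$ lies between $\sqrt{L(A)}$ and $L(A)$, up to logarithmic factors. Large transient growth always comes with a rank-one perturbation that moves the eigenvalues out of the disk by a total amount that is large relative to its norm. The Kreiss constant misses this when the total is shared among many eigenvalues. No assumption on $A$ is needed, and we know of no earlier estimate of this type.

The first bound in (\ref{eq:new}) follows from an inequality (Theorem \ref{thm:growth}) that treats each $r$ separately and also contains the bound $enK(A)$. We prove it by applying the Poisson--Jensen formula with the size of the perturbation as the complex variable. Several other ingredients are borrowed. Counting eigenvalues by Jensen's formula for a perturbation determinant is a standard device \cite{DHK}, and averaging over a phase goes back to Cartan's identity \cite[Chapter 1]{Hay}. The Parseval estimate behind the second bound is of the kind used by Peller \cite{Pel} and in \cite{Gom,SF}. Our examples use conditional bases, as in \cite{MS,STW,Nik}, and lacunary couplings of shifts, as in \cite{Fog}.

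Section \ref{sec:res} expresses $L(P)$, within a factor six, through $P(\lambda)^{-1}$. Section \ref{sec:der} derives the two bounds, their continuous-time versions, and consequences for perturbations of arbitrary rank, including the distances of \cite{KM}. Section \ref{sec:ex} shows that neither logarithm can be removed, even if the constant on the right-hand side is held bounded.

\section{Resolvent characterization for polynomials with specified unstable eigenvalues}\label{sec:res}

We write $x_+=\max\{x,0\}$ and $\log^+x=(\log x)_+$. The mean of a function over $\theta\in[0,2\pi]$ is $\av{\cdot}_\theta$, and $\meas$ is the corresponding probability measure. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_{\tr}$. If $\mu_1,\dots,\mu_N$ are the eigenvalues of $P+\Delta$, we put
\[
 h_\rho(P+\Delta):=\sum_{j=1}^N\log^+\frac{|\mu_j|}{\rho},\qquad h:=h_1 .
\]
By (\ref{eq:tau}) and (\ref{eq:L}), $L(P)$ is the least $L$ such that
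\begin{equation}\label{eq:Lalt}
 h(P+\Delta)\le L\|\Delta\|_2\quad\text{whenever }\operatorname{rank}\Delta\le1 ,
\end{equation}
and it is infinite if there is no such $L$. In particular, if $L(P)<\infty$, then all eigenvalues of $P$ lie in the closed unit disk.

\begin{lemma}\label{lem:jensen}
Suppose that all eigenvalues of $P$ lie in the closed unit disk, and let $\rho>1$. For $U,V\in\C^{n\times\ell}$,
\begin{equation}\label{eq:jensen}
 h_\rho(P+UV^*)=\av{\log\left|\det\left(I+V^*P(\rho e^{i\theta})^{-1}U\right)\right|}_\theta .
\end{equation}
For $u,v\in\C^n$, $t>0$ and $f(z):=v^*P(z)^{-1}u$,
\begin{equation}\label{eq:cartan}
 \av{h_\rho(P+te^{i\phi}uv^*)}_\phi=\av{\log^+|tf(\rho e^{i\theta})|}_\theta .
\end{equation}
\end{lemma}

\begin{proof}
The determinant in (\ref{eq:jensen}) equals $\det(P(z)+UV^*)/\det P(z)$, a quotient of two monic polynomials of degree $N$. Apply the identity
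$\av{\log|\rho e^{i\theta}-\mu|}_\theta=\log\max\{\rho,|\mu|\}$ to each linear factor. This proves (\ref{eq:jensen}). The same identity gives $\av{\log|1+we^{i\phi}|}_\phi=\log^+|w|$, and (\ref{eq:cartan}) follows. The means may be interchanged because the integrand is bounded above.
\end{proof}

\begin{theorem}\label{thm:res}
Suppose that all eigenvalues of $P$ lie in the closed unit disk. Let
\[
 L_0(P):=\sup\ \frac1t\av{\log^+\left|t\,v^*P(\rho e^{i\theta})^{-1}u\right|}_\theta ,
\]
with the supremum over $\rho>1$, $t>0$ and unit vectors $u,v$. Then
\[
 L_0(P)\le L(P)\le6L_0(P).
\]
\end{theorem}

\begin{proof}
The first inequality follows from (\ref{eq:Lalt}) and (\ref{eq:cartan}). For the second, the function $\varepsilon\mapsto h_\rho(P+\varepsilon uv^*)$ is continuous and nonnegative on $\C$, and it is subharmonic by (\ref{eq:jensen}). The Poisson kernel of a disk of radius $2t$ is at most $3$ at points of modulus $t$. So for $|\varepsilon|=t$, by (\ref{eq:cartan}),
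\[
 h_\rho(P+\varepsilon uv^*)\le3\av{h_\rho(P+2te^{i\phi}uv^*)}_\phi\le6tL_0(P).
\]
Now let $\rho\downarrow1$.
\end{proof}

The part of (\ref{eq:new}) that depends on $k$ already follows from Lemma \ref{lem:jensen}.

\begin{corollary}\label{cor:time}
For every $k\ge0$ we have $\|\Phi_k\|_2\le e\,(1+\log(k+1))\,L(P)$.
\end{corollary}

\begin{proof}
Assume $L:=L(P)<\infty$. Put $\alpha=1/(k+1)$ and $\rho=e^\alpha$, and let $f=v^*P^{-1}u$ with unit vectors $u,v$. Since $h_\rho\le(h-\alpha)_+$, relations (\ref{eq:Lalt}) and (\ref{eq:cartan}) give
\[
 \av{\log^+|tf(\rho e^{i\theta})|}_\theta\le(Lt-\alpha)_+\qquad(t>0).
\]
For all $x\ge0$ we have
\[
 x\le\int_0^{1/L}\frac{\log^+(tx)}{t^2}\,dt+L\Big(1+\log^+\frac xL\Big),
\]
with equality when $x\ge L$. Substituting $x=|f(\rho e^{i\theta})|$ and averaging yields
\[
 \av{|f(\rho e^{i\theta})|}_\theta\le\int_{\alpha/L}^{1/L}\frac{Lt-\alpha}{t^2}\,dt+L(2-\alpha)
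 =L\Big(1+\log\frac1\alpha\Big).
\]
By Cauchy's formula, $|v^*\Phi_ku|$ is at most $\rho^{k+1}=e$ times the left-hand side.
\end{proof}

\section{Derivation of the Logarithmic Bounds}\label{sec:der}

A bound that is uniform in $k$ needs a different argument, since the mean of $|f|$ diverges as $\rho\downarrow1$ even for $P(\lambda)=\lambda-1$. We use the companion triple \cite{GLR}
\[
 T:=\begin{bmatrix}
 0&I&&\\ &&\ddots&\\ 0&0&&I\\
 -A_m^{-1}A_0&-A_m^{-1}A_1&\cdots&-A_m^{-1}A_{m-1}
 \end{bmatrix},\qquad
 Y:=\begin{bmatrix}0\\ \vdots\\0\\A_m^{-1}\end{bmatrix},
\]
and $X:=[\,I\ \,0\ \cdots\ 0\,]$. It satisfies $P(\lambda)^{-1}=X(\lambda I-T)^{-1}Y$, so that $\Phi_k=XT^kY$. The eigenvalues of $P+\Delta$ are those of $T-Y\Delta X$, with the same multiplicities. For $W\in\C^{n\times n}$, consider
\begin{equation}\label{eq:Z}
 Z(\varepsilon):=\Big(T-\frac{\varepsilon}{k+1}\,YWX\Big)^{k+1},
 \qquad\text{for which}\quad \tr Z'(0)=-\tr(W\Phi_k).
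\end{equation}
Lower bounds on distances to polynomials with specified eigenvalues give upper bounds on products of eigenvalues of $Z(\varepsilon)$, and these do not depend on $k$. Our task is to estimate $\tr Z'(0)$ from such products.

\subsection{Derivative of a Trace}

\begin{lemma}\label{lem:trace}
Let $Z:\C\to\C^{N\times N}$ be entire, with eigenvalues $y_j(\varepsilon)$ ordered by decreasing modulus, and let $x_j:=\log^+|y_j|$. Suppose that $d_1\ge\dots\ge d_N\ge0$ and
\begin{equation}\label{eq:major}
 x_1(\varepsilon)+\dots+x_r(\varepsilon)\le(d_1+\dots+d_r)|\varepsilon|
 \qquad(\varepsilon\in\C,\ 1\le r\le N).
\end{equation}
Then
\[
 |\tr Z'(0)|\le e\sum_{r=1}^N\frac{d_1+\dots+d_r}{r}.
\]
\end{lemma}

\begin{proof}
If $d_1=0$, then $\tr Z$ is bounded and hence constant. Assume $d_1>0$, and let $R>0$ be a radius to be chosen at the end.

\emph{Step 1: a scalar estimate.} Let $D$ be entire with $D(0)\ne0$, and let $\xi$ run over its zeros. Differentiating the Poisson--Jensen formula \cite[Theorem 1.1]{Hay} at the origin gives
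\[
 \frac{D'(0)}{D(0)}=\frac2R\av{e^{-i\theta}\log|D(Re^{i\theta})|}_\theta
 -\sum_{|\xi|<R}\Big(\frac1\xi-\frac{\bar\xi}{R^2}\Big).
\]
For $0<|\xi|<R$, a direct integration shows that
\[
 \Big|\frac1\xi-\frac{\bar\xi}{R^2}\Big|=\frac1{|\xi|}-\frac{|\xi|}{R^2}
 =\frac2R\log\frac R{|\xi|}+\int_0^R\log^+\frac s{|\xi|}\,\Big(\frac1{s^2}-\frac1{R^2}\Big)ds .
\]
Consequently,
\begin{equation}\label{eq:PJ}
 \left|\frac{D'(0)}{D(0)}-\frac2R\av{e^{-i\theta}\log|D(Re^{i\theta})|}_\theta\right|
 \le\frac2R\,{\mathcal N}_D(R)+\int_0^R{\mathcal N}_D(s)\Big(\frac1{s^2}-\frac1{R^2}\Big)ds,
\end{equation}
where, by Jensen's formula,
\[
 {\mathcal N}_D(s):=\sum_\xi\log^+\frac s{|\xi|}=\av{\log|D(se^{i\theta})|}_\theta-\log|D(0)| .
\]

\emph{Step 2: averaging over determinants.} Let $\zeta=e^{-1+i\phi}$ and
\[
 D_\phi(\varepsilon):=\det(I-\zeta Z(\varepsilon))=\prod_{j=1}^N\big(1-\zeta y_j(\varepsilon)\big).
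\]
By (\ref{eq:major}), the spectral radius of $Z(0)$ is at most one. Hence $D_\phi(0)\neq0$, and
\[
 \frac{D_\phi'(0)}{D_\phi(0)}=-\sum_{p\ge0}\zeta^{p+1}\tr\big(Z(0)^pZ'(0)\big),
 \qquad
 \av{e^{-i\phi}\frac{D_\phi'(0)}{D_\phi(0)}}_\phi=-\frac{\tr Z'(0)}e .
\]
For $y\in\C$ and $x=\log^+|y|$, the Fourier series of the logarithm gives
\[
 \av{\log|1-\zeta y|}_\phi=(x-1)_+
\]
and
\[
 \left|\av{e^{-i\phi}\log|1-\zeta y|}_\phi\right|
 =\frac12\min\Big\{\frac{|y|}e,\frac e{|y|}\Big\}\le\frac12e^{-|x-1|}.
\]
The function $\log|D_\phi(se^{i\theta})|$ is bounded above and has a nonnegative mean in $\phi$, so it is integrable in $(\theta,\phi)$. In particular,
$\av{{\mathcal N}_{D_\phi}(s)}_\phi=\sum_j\av{(x_j(se^{i\theta})-1)_+}_\theta$.
Take $D=D_\phi$ in (\ref{eq:PJ}), multiply the expression inside the modulus by $e^{-i\phi}$, and average over $\phi$. With $\psi(x):=e^{-|x-1|}+2(x-1)_+$ we obtain
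\begin{equation}\label{eq:avg}
 \begin{split}
 \frac{|\tr Z'(0)|}e\le{}&\frac1R\sum_{j=1}^N\av{\psi\big(x_j(Re^{i\theta})\big)}_\theta\\
 &+\int_0^R\sum_{j=1}^N\av{\big(x_j(se^{i\theta})-1\big)_+}_\theta\Big(\frac1{s^2}-\frac1{R^2}\Big)ds .
 \end{split}
\end{equation}

\emph{Step 3: majorization.} The derivative of $\psi$ is $e^{x-1}$ for $x\le1$ and $2-e^{1-x}$ for $x\ge1$. Thus $\psi$, like $(x-1)_+$, is nondecreasing and convex. For any such function $\chi$, the weak majorization (\ref{eq:major}) implies $\sum_j\chi(x_j(\varepsilon))\le\sum_j\chi(d_j|\varepsilon|)$; see \cite[Chapter II]{Bha}. Substituting $s=R\sigma$ in (\ref{eq:avg}), we find
\begin{equation}\label{eq:g}
 \frac{|\tr Z'(0)|}e\le\frac1R\sum_{r=1}^Ng(Rd_r),\qquad
 g(q):=\psi(q)+\int_0^1(\sigma q-1)_+\Big(\frac1{\sigma^2}-1\Big)d\sigma .
\end{equation}
The function $g$ is convex on $[0,\infty)$.

\emph{Step 4: choice of $R$.} Put $q_j:=\max\{1,N/(ej)\}$. We check in the appendix that
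\begin{equation}\label{eq:elem}
 \frac{j\,g(q_j)+(N-j)\,g(0)}{q_j}\le\sum_{r=1}^N\frac{\min\{r,j\}}r\qquad(1\le j\le N).
\end{equation}
Let $c_j:=d_j-d_{j+1}\ge0$, with $d_{N+1}:=0$, and define $R$ by $1/R=\sum_jc_j/q_j$. The weights $Rc_j/q_j$ sum to one, and $Rd_r=\sum_{j\ge r}(Rc_j/q_j)\,q_j$. By convexity,
\[
 \frac{g(Rd_r)}R\le\sum_{j\ge r}\frac{c_j}{q_j}\,g(q_j)+\sum_{j<r}\frac{c_j}{q_j}\,g(0).
\]
Sum over $r$ and apply (\ref{eq:g}) and (\ref{eq:elem}). The claim follows, because $\sum_jc_j\min\{r,j\}=d_1+\dots+d_r$.
\end{proof}

\subsection{Bounding the Growth by the Distances}

Let ${\mathcal D}\subseteq\C^{n\times n}$ be closed under multiplication by complex scalars, and let $\|\cdot\|$ be any norm on $\C^{n\times n}$. Define $\tau_{\mathcal D}(\mu)$ as in (\ref{eq:tau}), with the infimum of $\|\Delta\|$ taken over $\Delta\in{\mathcal D}$. For the differential equation associated with $P$, the impulse response is $\Phi(t):=Xe^{tT}Y$, the inverse Laplace transform of $P(\lambda)^{-1}$.

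\begin{theorem}[\textbf{Growth in terms of Specified Eigenvalues}]\label{thm:growth}
Let $P$ be as in (\ref{eq:P}) with $A_m$ nonsingular, let $N=mn$, and let $d_1\ge\dots\ge d_N\ge0$. Suppose that
\begin{equation}\label{eq:hyp}
 \sum_{j=1}^r\log|\mu_j|\le(d_1+\dots+d_r)\,\tau_{\mathcal D}(\mu)
\end{equation}
for all $r\le N$ and all $\mu\in\C^r$ with $\tau_{\mathcal D}(\mu)<\infty$. Then
\begin{equation}\label{eq:growth}
 |\tr(W\Phi_k)|\le e\,\|W\|\sum_{r=1}^N\frac{d_1+\dots+d_r}r
 \qquad(W\in{\mathcal D},\ k\ge0).
\end{equation}
If instead (\ref{eq:hyp}) holds with $\Re\mu_j$ in place of $\log|\mu_j|$, then (\ref{eq:growth}) holds with $\Phi(t)$, $t\ge0$, in place of $\Phi_k$.
\end{theorem}

\begin{proof}
We may assume $\|W\|=1$. The eigenvalues of $Z(\varepsilon)$ in (\ref{eq:Z}) are $\mu_j^{k+1}$, where the $\mu_j$ are the eigenvalues of $P+\varepsilon W/(k+1)$. Apply (\ref{eq:hyp}) to those of the $r$ largest $\mu_j$ that lie outside the unit disk. Since the $d_j$ are nonnegative, this gives (\ref{eq:major}). Lemma \ref{lem:trace} now yields (\ref{eq:growth}).

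In continuous time, for $t>0$, take $Z(\varepsilon)=\exp(tT-\varepsilon YWX)$. Its eigenvalues are $e^{t\mu_j}$, where the $\mu_j$ are the eigenvalues of $P+\varepsilon W/t$, and $\tr Z'(0)=-\tr(W\Phi(t))$. The same argument applies, and the case $t=0$ follows by continuity.
\end{proof}

\subsection{Bounding the Distances by the Growth}

The estimate in the opposite direction holds for perturbations of any rank, measured in the trace norm. Put $a(P):=\max_{|z|=1}\|P'(z)\|_2$. This equals one for $P(\lambda)=\lambda I-A$.

\begin{theorem}\label{thm:converse}
Let $P$ be as in (\ref{eq:P}) with $A_m$ nonsingular, and suppose that $M:=M(P)<\infty$. Then every $\Delta\in\C^{n\times n}$ satisfies
\[
 h(P+\Delta)\le\big(M+a(P)M^2\log(2N)\big)\,\|\Delta\|_{\tr}.
\]
\end{theorem}

\begin{proof}
The series $\sum_k\Phi_kz^{-k-1}$ converges for $|z|>1$, and it inverts $P(z)$ there by analytic continuation. So $P$ has no eigenvalue in this region, and $\|P(z)^{-1}\|_2\le M/(|z|-1)$.

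Let $\delta:=\|\Delta\|_{\tr}>0$. By the singular value decomposition, $\Delta=UV^*$ with $\|U\|_F^2=\|V\|_F^2=\delta$. Put
\[
 F(z):=V^*P(z)^{-1}U,\qquad\rho_0:=1+M\delta/N,\qquad\rho_1:=1+2M\delta,
\]
and write $F_j:=F(\rho_je^{i\theta})$. For $|z|\ge\rho_1$ we have $\|F(z)\|_2\le1/2$. Hence $h_{\rho_1}(P+\Delta)=0$ and $\|(I+F_1)^{-1}\|_2\le2$. Since $|\det(I+E)|\le\exp\|E\|_{\tr}$ for every $E$,
\[
 \log|\det(I+F_0)|\le\log|\det(I+F_1)|+2\|F_0-F_1\|_{\tr}.
\]
Averaging and using (\ref{eq:jensen}), we get
\begin{equation}\label{eq:two}
 h_{\rho_0}(P+\Delta)\le2\int_{\rho_0}^{\rho_1}\av{\|F'(se^{i\theta})\|_{\tr}}_\theta\,ds .
\end{equation}

Now $F'=-(V^*P^{-1})\,P'\,(P^{-1}U)$. The maximum principle gives $\|P'(z)\|_2\le a(P)|z|^{m-1}$ for $|z|\ge1$. As $\Phi_k=0$ for $k<m-1$, Parseval's identity gives
\[
 \av{\|P(se^{i\theta})^{-1}U\|_F^2}_\theta\le\delta M^2\sum_{k\ge m-1}s^{-2k-2}
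 =\frac{\delta M^2s^{2-2m}}{s^2-1},
\]
and the same bound holds for $V^*P^{-1}$. By the Cauchy--Schwarz inequality,
\[
 \av{\|F'(se^{i\theta})\|_{\tr}}_\theta\le\frac{a(P)\,\delta M^2s^{1-m}}{s^2-1}
 \le\frac{a(P)\,\delta M^2}{2(s-1)} .
\]
So the right-hand side of (\ref{eq:two}) is at most $a(P)\,\delta M^2\log(2N)$. Finally,
$h\le h_{\rho_0}+N\log\rho_0\le h_{\rho_0}+M\delta$.
\end{proof}

\subsection{Main Result}

Let ${\mathcal D}$ consist of the matrices of rank at most one, with the 2-norm. If $L(P)<\infty$, then (\ref{eq:hyp}) holds with $d_1=L(P)$ and $d_2=\dots=d_N=0$. Taking $W=uv^*$ in (\ref{eq:growth}) gives
\[
 \|\Phi_k\|_2\le e\,L(P)\sum_{r=1}^N\frac1r\le e\,(1+\log N)\,L(P).
\]
We combine this with Corollary \ref{cor:time}. Theorem \ref{thm:converse} gives the reverse estimate, since $\|\Delta\|_{\tr}=\|\Delta\|_2$ on ${\mathcal D}$.

In continuous time, put $M_c(P):=\sup_{t\ge0}\|\Phi(t)\|_2$. Let $L_c(P)$ be the least $L$ such that the eigenvalues of $P+\Delta$ satisfy $\sum_j(\Re\mu_j)_+\le L\|\Delta\|_2$ for all $\Delta\in{\mathcal D}$. The second part of Theorem \ref{thm:growth} bounds $M_c$ by $L_c$ exactly as above. For the reverse estimate, let $A$ be a matrix with $M_c:=M_c(A)<\infty$, and apply Theorem \ref{thm:converse} to $e^{tA}$ with $t>0$. The eigenvalues $\mu_j$ of $A-\Delta$ then satisfy
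\[
 t\sum_j(\Re\mu_j)_+\le\big(M_c+M_c^2\log(2n)\big)\,\big\|e^{t(A-\Delta)}-e^{tA}\big\|_{\tr}.
\]
Divide by $t$ and let $t\downarrow0$. The last factor tends to $\|\Delta\|_{\tr}$, and we have proved the following theorem.

\begin{theorem}[\textbf{Logarithmic Kreiss Theorem}]\label{thm:main}
Let $P(\lambda)=\sum_{j=0}^m\lambda^jA_j$ with $A_j\in\C^{n\times n}$ and $A_m$ nonsingular, let $N=mn$, and let $L(P)$ be given by (\ref{eq:L}).
\begin{enumerate}
\item[\bf (i)] For every $k\ge0$,
\[
 \|\Phi_k\|_2\le e\big(1+\log\min\{N,k+1\}\big)\,L(P).
\]
\item[\bf (ii)] Conversely, with $a(P)=\max_{|z|=1}\|P'(z)\|_2$,
\[
 L(P)\le M(P)+a(P)\,M(P)^2\log(2N).
\]
\item[\bf (iii)] In continuous time, $M_c(P)\le e(1+\log N)L_c(P)$. For a matrix $A\in\C^{n\times n}$, where $M_c(A)=\sup_{t\ge0}\|e^{tA}\|_2$, we also have
\[
 L_c(A)\le M_c(A)+M_c(A)^2\log(2n).
\]
\end{enumerate}
\end{theorem}

\subsection{Perturbations of Arbitrary Rank}

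As in \cite{KM}, let $\tau_r({\mathbb S})$ be the infimum of $\|\Delta\|_2$ over all $\Delta\in\C^{n\times n}$ for which $P+\Delta$ has at least $r$ eigenvalues in ${\mathbb S}$. We take for ${\mathbb S}$ the exterior of a disk and define
\[
 K_r:=\sup_{\rho>1}\frac{\log\rho}{\tau_r(\{z:|z|\ge\rho\})},
 \qquad K(P)\ge K_1\ge\dots\ge K_N\ge0 .
\]
Further, let $\|\cdot\|_{S_p}$ be the Schatten $p$-norm. Let $L_p(P)$ be the least $L$ such that, for every $\Delta$, the eigenvalues of $P+\Delta$ satisfy
$\|(\log^+|\mu_j|)_{j=1}^N\|_{\ell^p}\le L\|\Delta\|_{S_p}$.

\begin{corollary}[\textbf{Unrestricted Constant Perturbations}]\label{cor:all}
Let $P$ be as in Theorem \ref{thm:main}, and let $k\ge0$. Then
\begin{equation}\label{eq:Kr}
 \|\Phi_k\|_{\tr}\le e\sum_{r=1}^N\frac{K_1+\dots+K_r}r ,
\end{equation}
and the constant $e$ is optimal for all $m$ and $n$. For $1<p\le\infty$ and $1/p+1/q=1$,
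\begin{equation}\label{eq:Sp}
 \|\Phi_k\|_{S_q}\le e\,q\,N^{1/q}L_p(P).
\end{equation}
\end{corollary}

\begin{proof}
We may assume that the right-hand sides are finite. Use Theorem \ref{thm:growth} with ${\mathcal D}=\C^{n\times n}$ and take the supremum over $W$. The $r$th largest eigenvalue of $P+\Delta$ satisfies $\log|\mu_r|\le K_r\|\Delta\|_2$, so $d_r=K_r$ is admissible in the 2-norm. This proves (\ref{eq:Kr}). For $P(\lambda)=\lambda^mI$, every eigenvalue of $P+\Delta$ satisfies $m\log|\mu|\le\log\|\Delta\|_2\le\|\Delta\|_2/e$. Thus $K_r\le1/(em)$, while $\|\Phi_{m-1}\|_{\tr}=n$, and (\ref{eq:Kr}) is an equality.

In the Schatten $p$-norm, H\"older's inequality shows that the nonincreasing sequence $d_r=L_p(P)\,(r^{1/q}-(r-1)^{1/q})$ is admissible. Since $\sum_{r\le N}r^{1/q-1}\le qN^{1/q}$, we obtain (\ref{eq:Sp}).
\end{proof}

Replacing every $K_r$ in (\ref{eq:Kr}) by $K(A)$ recovers the bound $enK(A)$ of (\ref{eq:classical}). So the Kreiss--Spijker bound and the logarithmic bound correspond to the two extreme sequences $(d,\dots,d)$ and $(d,0,\dots,0)$ in Theorem \ref{thm:growth}. Between them lies the case $p=2$, which reads $\|A^k\|_F/\sqrt n\le2eL_2(A)$. Its left-hand side is the root mean square of $\|A^kx\|_2$ over unit vectors $x$, and the dimension does not appear on the right.

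\section{Extremal Examples}\label{sec:ex}

Both examples are matrices, so $m=1$. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

\subsection{Growing Powers with Bounded $L(A)$}

We transfer a conditional basis of $\C^J$ to a matrix of size about $2^J$. For an invertible $B\in\C^{J\times J}$, let $\Pi_j:=B^{-1}e_je_j^*B$ be the coordinate projections of the basis formed by the columns of $B^{-1}$. Put
\[
 \beta:=\max_j\|\Pi_1+\dots+\Pi_j\|_2\ge1,\qquad
 \gamma:=\max_{\sigma_j=\pm1}\Big\|\sum_j\sigma_j\Pi_j\Big\|_2 .
\]

\begin{lemma}\label{lem:basis}
For every such $B$ there is a matrix $A$ of size $n=2^J-1$, with spectral radius less than one, such that $M(A)\ge\gamma/4$ and $L(A)\le C\beta$.
\end{lemma}

\begin{proof}
\emph{Construction.} Scaling the rows of $B$ does not change the $\Pi_j$. So we may assume
$\|e_j^*B\|_2=\|B^{-1}e_j\|_2=\|\Pi_j\|_2^{1/2}\le\sqrt{2\beta}$.
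Choose signs $\sigma_j=(-1)^{\eta_j}$, with $\eta_j\in\{0,1\}$, that attain $\gamma$. Let $k=2^J$, $\varrho=1-1/k$ and $I_j=\{2^{j-1},\dots,2^j-1\}$ for $j=1,\dots,J$. Define
\[
 \lambda_l:=\varrho\exp\big(i\pi(2l+\eta_j)/k\big)\qquad(l\in I_j).
\]
The numbers $\lambda_l/\varrho$ are distinct $2k$th roots of unity, and
\begin{equation}\label{eq:lam}
 \lambda_l^k=\varrho^k\sigma_j,\qquad|\lambda_l-1|\le7\cdot2^j/k\qquad(l\in I_j).
\end{equation}
Let $E\in\C^{n\times J}$ be the isometry whose $j$th column is the normalized indicator vector of $I_j$. Set
\[
 S:=EBE^*+(I-EE^*),\qquad A:=S^{-1}\diag(\lambda_l)\,S .
\]
Then $E^*A^kE=\varrho^k\sum_j\sigma_j\Pi_j$. Since $\varrho^k\ge1/4$, we have $M(A)\ge\gamma/4$.

\emph{Residues.} Fix unit vectors $u,v$ and write
\[
 f(z):=v^*(zI-A)^{-1}u=\sum_l\frac{w_l}{z-\lambda_l},\qquad w_l=(v^*S^{-1})_l\,(Su)_l .
\]
Let $Q$ be the coordinate projection onto $I_1\cup\dots\cup I_j$. Then $S^{-1}QS$ is the orthogonal direct sum of $E(\Pi_1+\dots+\Pi_j)E^*$ and $Q(I-EE^*)$. Therefore $|\sum_{l<2^j}w_l|\le\beta$.

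Put $u^0=(I-EE^*)u$ and $v^0=(I-EE^*)v$. For $l\in I_j$,
\[
 w_l=\big(\overline{v^0_l}+b_j|I_j|^{-1/2}\big)\big(u^0_l+a_j|I_j|^{-1/2}\big),
\]
where $a_j=e_j^*BE^*u$ and $b_j=v^*EB^{-1}e_j$ have modulus at most $\sqrt{2\beta}$. Split $w_l=w_l'+w_l''$ with $w_l'=\overline{v^0_l}u^0_l$. As $2\sqrt{2\beta}+2\beta\le5\beta$, we get
\begin{equation}\label{eq:w}
 \begin{gathered}
 \sum_l|w'_l|\le1,\qquad\Big|\sum_{l<2^j}w''_l\Big|\le2\beta,\\
 \sum_{l\in I_j}|w''_l|^2\le\frac{25\beta^2}{|I_j|},\qquad\sum_{l\in I_j}|w''_l|\le5\beta .
 \end{gathered}
\end{equation}

\emph{Distribution of $f$.} We claim that
\begin{equation}\label{eq:weak}
 \meas\{\theta:|f(\rho e^{i\theta})|>3y\}\le C\beta/y\qquad(\rho>1,\ y>0).
\end{equation}
Let $s=\beta/y$, and let $j_0$ be the number of $j\in\{1,\dots,J\}$ with $2^j\le ks$. Decompose $f=f_0+f_1+f_2$, where
\begin{gather*}
 f_0=\sum_l\frac{w'_l}{z-\lambda_l}+\frac{\sum_{l<2^{j_0}}w''_l}{z-1},\\
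 f_1=\sum_{l<2^{j_0}}\frac{w''_l(\lambda_l-1)}{(z-\lambda_l)(z-1)},\qquad
 f_2=\sum_{l\ge2^{j_0}}\frac{w''_l}{z-\lambda_l}.
\end{gather*}
It suffices to show that each term exceeds $y$ in modulus on a set of measure at most $Cs$.

For $f_0$ this is Kolmogorov's weak type inequality, whose proof we recall. If $\omega_i>0$ and $|\xi_i|\le1$, then $G(z)=\sum_i\omega_iz/(z-\xi_i)$ has positive real part for $|z|>1$. The harmonic function $\Re\,[G/(G+y)]$ is nonnegative, and it is at least $1/2$ where $|G|\ge y$. Its value at infinity gives $\meas\{|G|\ge y\}\le2\sum_i\omega_i/y$. By (\ref{eq:w}), the moduli of the residues of $f_0$ sum to at most $3\beta$. Splitting them into the positive and negative parts of their real and imaginary parts, we get $\meas\{|f_0|>y\}\le Cs$.

For $f_1$, discard the set where $|z-1|<14s$, which has measure at most $Cs$. Off this set, (\ref{eq:lam}) gives $|z-\lambda_l|\ge7s$ for $l<2^{j_0}$. Hence
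\[
 |f_1(z)|\le\frac1{98s^2}\sum_{j=1}^{j_0}5\beta\cdot\frac{7\cdot2^j}k\le\frac{70\beta s}{98s^2}<y .
\]

For $f_2$, we may assume $j_0<J$, so that $2^{j_0+1}>ks$. Apply Parseval's identity, and use the orthogonality of the $2k$th roots of unity on each block of $2k$ consecutive powers. This gives
\begin{align*}
 \av{|f_2(\rho e^{i\theta})|^2}_\theta&\le\sum_{p\ge0}\Big|\sum_{l\ge2^{j_0}}w''_l\lambda_l^p\Big|^2
 \le\frac{2k}{1-\varrho^{4k}}\sum_{l\ge2^{j_0}}|w''_l|^2\\
 &\le C\beta^2k\,2^{-j_0}\le C\beta^2/s .
\end{align*}
By Chebyshev's inequality, $\meas\{|f_2|>y\}\le Cs$. This proves (\ref{eq:weak}).

Finally, (\ref{eq:weak}) implies
\[
 \av{\log^+|tf(\rho e^{i\theta})|}_\theta=\int_{1/t}^\infty\meas\{|f|>y\}\,\frac{dy}y\le C\beta t ,
\]
and Theorem \ref{thm:res} yields $L(A)\le C\beta$.
\end{proof}

\begin{theorem}[\textbf{Optimality of the Growth Bound}]\label{thm:ex1}
Let $n=2^J-1$ with $J\ge2$ even.
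\begin{enumerate}
\item[\bf (i)] There is a power bounded $A\in\C^{n\times n}$ with $M(A)\ge c\,L(A)\log n$.
\item[\bf (ii)] For $0<\delta<1$ there is an $A\in\C^{n\times n}$ with $L(A)\le C_\delta$ and $M(A)\ge c_\delta(\log n)^{1-\delta}$, where $c_\delta,C_\delta>0$ depend only on $\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The vectors $x=J^{-1/2}(1,1,\dots,1)^T$ and $y=J^{-1/2}(1,-1,\dots,1,-1)^T$ are orthonormal. Take $B=I+(t-1)xx^*+(t^{-1}-1)yy^*$. For every diagonal $D$,
\[
 t^{-2}B^{-1}DB\to(y^*Dx)\,yx^*\qquad(t\to\infty).
\]
Hence $t^{-2}\beta\to1/J$ and $t^{-2}\gamma\to1$. For large $t$ we have $\gamma\ge J\beta/2$, and Lemma \ref{lem:basis} applies.

(ii) We use a weighted trigonometric basis, as in \cite{Nik}. Let $\alpha=1-\delta$. The weight $|\cot(\theta/2)|^\alpha$ satisfies Muckenhoupt's $A_2$ condition. So the projections of a Fourier series onto intervals of frequencies are uniformly bounded in the weighted $L^2$ space \cite{HMW}. Let the columns of $B^{-1}$ be the functions $e^{ij\theta}$, $1\le j\le J$, written in an orthonormal basis of their span in this space. Then $\beta\le C_\delta$.

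Integrating over $0<\theta<1/J$ shows that $\sum_je^{ij\theta}$ has squared norm at least $c_\delta J^{1+\alpha}$. After a shift of $\theta$ by $\pi$, the squared norm of $\sum_j(-1)^je^{ij\theta}$ is seen to be at most
\[
 C\int_0^\pi\min\{J^2,\theta^{-2}\}\tan^\alpha(\theta/2)\,d\theta\le C_\delta J^{1-\alpha}.
\]
Thus $\gamma\ge c_\delta J^\alpha$, and Lemma \ref{lem:basis} applies again.
\end{proof}

\subsection{Bounded Powers with Growing $L(A)$}

Here we couple two shifts through damped cycles of very different lengths. At any given time only a few of the cycles contribute noticeably to a row or column of $A^k$, whereas all of them contribute to the resolvent.

\begin{theorem}[\textbf{Near Optimality of the Converse Bound}]\label{thm:ex2}
For infinitely many $n$ there is an $A\in\C^{n\times n}$ with
\[
 M(A)\le8\qquad\text{and}\qquad L(A)\ge c\,\frac{\log n}{\log\log n}.
\]
\end{theorem}

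\begin{proof}
\emph{Construction.} Let $J\ge2$, $q=64J$, $\varrho=1-1/q$, and $t_j=q^j$ for $1\le j\le J$. Form a weighted directed graph from
\begin{itemize}
\item two paths $x_0\to x_1\to\dots\to x_{t_J-1}$ and $y_{t_J-1}\to\dots\to y_1\to y_0$;
\item for each $j$, a separate cycle of length $2t_j$ with a marked vertex $o_j$;
\item for each $j$, the edges $x_{t_j-1}\to o_j$ and $o_j\to y_{t_j-1}$.
\end{itemize}
The edges of cycle $j$ have weight $\varrho^{1/(2t_j)}$, and all other edges have weight one. Let $A$ be the weighted adjacency matrix, with columns indexed by the initial vertex. Its spectral radius is less than one, and its size satisfies $q^J\le n\le6q^J$. Hence $J\ge c\log n/\log\log n$.

\emph{Powers.} A column sum of $A^k$ is the total weight of the walks of length $k$ from one vertex. From $y_p$ this is at most one.

From a vertex of cycle $j$, exactly one walk of length $\ell$ stays in the cycle. Any other walk must leave the cycle in one of its last $t_j$ steps. It can leave only at $o_j$, so there is at most one such walk. The total weight is therefore at most
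\[
 (1+\varrho^{-1/2})\,\varrho^{\ell/(2t_j)}\le3\exp\Big(-\frac\ell{2qt_j}\Big).
\]

From $x_p$, at most one walk of length $k$ stays on the first path. The others enter a cycle $j$ with $p<t_j\le k+p$, and then have $\ell=k+p-t_j$ steps left. If $j_1$ is the largest such index and $j=j_1-i$, then $\ell\ge(q^i-1)t_j$. The total weight is thus at most
\[
 1+3\sum_{i\ge0}\exp\Big(-\frac{q^i-1}{2q}\Big)\le1+3\Big(2+\frac13\Big)=8 .
\]
Reversing all edges gives an isomorphic weighted graph, so the row sums of $A^k$ are at most $8$ as well. The entries are nonnegative, and so $\|A^k\|_2\le8$.

\emph{Resolvent.} The walks from $x_0$ to $y_0$ through cycle $j$ have lengths $2t_j(s+1)$ and weights $\varrho^s$, for $s\ge0$. The corresponding entry $f(z)$ of $(zI-A)^{-1}$ satisfies
\[
 zf(z)=\sum_{j=1}^J\frac{z^{-2t_j}}{1-\varrho z^{-2t_j}} .
\]
In terms of the Poisson kernel ${\mathcal P}(\phi)=(1-\varrho^2)/|1-\varrho e^{i\phi}|^2$, this gives
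\[
 J+2\varrho\,\Re\big(e^{i\theta}f(e^{i\theta})\big)=\sum_{j=1}^J{\mathcal P}(2t_j\theta)=:H(\theta).
\]
For $|\phi|\le\pi$ we have ${\mathcal P}(\phi)\le\pi^2/(q\phi^2)$. It follows that
\[
 \av{\min\{J,{\mathcal P}(\phi)\}}_\phi\le2\sqrt{J/q}=\frac14,
 \qquad\av{\min\{J,H(\theta)\}}_\theta\le\frac J4 .
\]
So $H<J/2$ on a set of measure at least $1/2$, and there $|f(e^{i\theta})|\ge J/4$. Take $t=4e/J$ in Theorem \ref{thm:res} and let $\rho\downarrow1$. We obtain $L(A)\ge J/(8e)$.
\end{proof}

\section{Concluding Remarks}

The rank-one distances to matrices with several specified unstable eigenvalues determine the peak of the powers up to a square and logarithms of the dimension. The Kreiss constant, which uses one eigenvalue, leaves a gap that is polynomial in the dimension. By Theorems \ref{thm:ex1} and \ref{thm:ex2}, neither $M(A)$ nor $L(A)$ is bounded by a function of the other alone.

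Two questions remain open. One is whether the factor $\log\log n$ between Theorem \ref{thm:main}(ii) and Theorem \ref{thm:ex2} can be removed. The other is computational. Algorithms for the Kreiss constant are available \cite{Mit}, but we give none for $L(P)$. Theorem \ref{thm:res} replaces the eigenvalue problems by scalar integrals, yet it leaves a nonconvex maximization over $u$, $v$ and $t$.

\appendix

\section{Proof of the elementary inequality (\ref{eq:elem})}

From (\ref{eq:g}) we have $g(0)=1/e$. For $q\ge1$, evaluating the integral gives
\[
 g(q)=e^{1-q}+q\log q+\frac{q^2-1}{2q}\le q\log q+\frac{q+1}2 ,
\]
where we used $e^{1-q}\le1/q\le1$. Put $\nu=N/j$, $q=q_j=\max\{1,\nu/e\}$ and $\Lambda(x)=\log x+1/(2x)$. The left-hand side of (\ref{eq:elem}), divided by $j$, is at most
\[
 \frac12+\Lambda(q)+\frac{\nu-1}{eq}.
\]
The trapezoidal rule overestimates $\int_j^Ndx/x$. So the right-hand side of (\ref{eq:elem}), divided by $j$, is
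\[
 1+\sum_{r=j+1}^N\frac1r\ge1+\log\nu-\frac1{2j}\Big(1-\frac1\nu\Big)\ge\frac12+\Lambda(\nu).
\]
It remains to verify that
\[
 \frac{\nu-1}{eq}\le\Lambda(\nu)-\Lambda(q).
\]
For $\nu\ge e$ we have $q=\nu/e$, and the inequality reads $1-1/\nu\le1-(e-1)/(2\nu)$. This holds because $e<3$. For $1\le\nu\le e$ we have $q=1$. The left-hand side is then affine in $\nu$ and the right-hand side is concave. The inequality holds at $\nu=1$ and at $\nu=e$, hence on the whole interval. \qed

\end{document}
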